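# The Price of Not Knowing the Noise in Data-enabled Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness regularizer of data-enabled policy optimization (DeePO) uses no description of the noise, whereas robust data-driven designs are tailored to a known noise bound. In this paper, we determine what this ignorance costs. We say that a controller has price $\kappa$ if it withstands every noise bound that some tailored controller withstands, once the noise amplitude is divided by $\kappa$. For systems with $n$ states, we show that the minimizer of the regularizer has worst-case price exactly $2n$, with no dependence on the plant or on the length and conditioning of the data. Next, we color the excitation in the regularizer using the closed-loop poles found by DeePO. This gives a dynamic controller of price at most $(1/\pi+o(1))\ln n$, which is optimal among linear time-invariant controllers, including the constant. Finally, we show that the dynamics are necessary. Static gains suffice for each single noise bound, but their optimal worst-case price lies between $n^{1/4}/2$ and $n^{1/2}$.

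## I. Introduction

Direct data-driven control computes a feedback law from recorded inputs and states without identifying a model. Its methods for handling noise fall into two groups: *robust* methods, which are given a bound on the noise, and *regularized* methods, which add a penalty to a nominal design.

The robust methods are exact. Given a quadratic bound on the noise, a linear matrix inequality (LMI) decides whether one gain quadratically stabilizes all systems consistent with the data [3], [4]. The resulting gain depends on both the size and the shape of the bound, which are seldom known.

The regularized methods need neither. For the linear quadratic regulator (LQR) in the parameterization of [2], De Persis and Tesi [5] introduced a robustness-promoting penalty. Zhao, Dörfler and You [1] minimize it by a projected gradient method called DeePO, and motivate it by the way noise enters the state covariance. The penalty has been combined with other regularizers and parameterizations [6]–[8]. With a fixed weight, it does not prevent the gain from tending to zero on long noisy records [9]. The available guarantees are sufficient conditions that involve the computed solution or plant-dependent constants, and the lower bounds of [10] concern statistical risk under a known noise law. None of these results compares the penalty with the exact limit in [3], [4]. We therefore ask: how much of the achievable noise tolerance does the regularizer secure, and can a design without a noise model secure more?

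We answer both parts through a competitive ratio that we call the price. The worst-case prices over datasets with $n$ states are as follows.

| Controller | Worst-case price | Theorems |
|---|---|---|
| Minimizer of the DeePO regularizer | exactly $2n$ | 1, 3 |
| Best static gain | between $n^{1/4}/2$ and $n^{1/2}$ | 5 |
| Minimizer of a colored regularizer | $(1/\pi+o(1))\ln n$ | 2, 4 |
| Best linear time-invariant (LTI) controller | $(1/\pi+o(1))\ln n$ | 2, 4 |

Competitive ratios have been used in control with other benchmarks, namely a clairvoyant controller for a given disturbance matrix [11] and a design with full model information [12]. Our benchmark is a causal controller that changes with the noise bound. The classical ideas that we use are credited where they appear.

Section II defines the price, and Section III bounds it for regularized DeePO. Section IV introduces the colored regularizer. Section V constructs the worst-case datasets, and Section VI concludes.

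**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\rho(\cdot)$ for the spectral radius, and $\dagger$ for the pseudoinverse. The variable $z$ is the unit *delay*. A rational matrix is *stable* if it has no poles in $|z|\le1$, and *real* if its coefficients are real. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the usual $L_\infty$ and $L_2$ norms on the unit circle. For a rational $f$, we let $f_-$ be the sum of its principal parts at the poles in $|z|<1$. For $|a|<1$, we set $b_a(z)=(z-a)/(1-\bar az)$.

## II. Problem Formulation

This section recalls regularized DeePO and then introduces the measure by which we judge it.

### A. Regularized DeePO with noisy data

Consider an unknown system $x(t+1)=Ax(t)+Bu(t)$ with $n$ states and $m$ inputs. We have $T$ samples, possibly from separate experiments, that satisfy
$$X_+=AX_-+BU_-+W$$
for an unknown noise matrix $W$. As in [1], we assume that $D_-=[U_-^\top\ X_-^\top]^\top$ has rank $m+n$. Let $\Pi=I_T-D_-^\dagger D_-$, and let $E=X_+\Pi$ be the least-squares residual.

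DeePO returns the gain $K=U_-G$ for some $G$ in
$$\mathcal S_G=\{G\mid X_-G=I_n,\ \rho(X_+G)<1\},$$
which we assume to be nonempty. Put $F=X_+G$ and $\Sigma_G=I_n+F\Sigma_GF^\top$. For $Q,R\succ0$ and $\gamma>0$, the regularized cost is
$$J_\gamma(G)=\mathrm{Tr}\{(Q+K^\top RK)\Sigma_G\}+\gamma\,\mathrm{Tr}\{G\Sigma_GG^\top\}.$$
On $\mathcal S_G$ we have $J_\gamma/\gamma=\mathrm{Tr}\{G^\top MG\Sigma_G\}$, where
$$M=I_T+\gamma^{-1}(X_-^\top QX_-+U_-^\top RU_-).$$
We also allow $\gamma=\infty$, meaning $M=I_T$, in which case only the regularizer is minimized.

A *DeePO solution* is a point of $\mathcal S_G$ where the gradient, projected onto the nullspace of $X_-$, vanishes. One exists because the cost has compact sublevel sets. Let $P\succ0$ solve
$$P=G^\top MG+F^\top PF. \tag{1}$$
As in [1, Lemma 1], the gradient is $2(M+X_+^\top PX_+)G\Sigma_G$. Hence, a DeePO solution satisfies $(M+X_+^\top PX_+)G=X_-^\top L$ for some $L$. Multiplying by $G^\top$ gives $L=P$, that is,
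$$MG=X_-^\top P-X_+^\top PF. \tag{2}$$

### B. The price of a controller

A noise bound $WW^\top\preceq\Phi$ defines the set of consistent systems
$$\mathcal M(\Phi)=\{(A,B)\mid (X_+-AX_--BU_-)(X_+-AX_--BU_-)^\top\preceq\Phi\}.$$
A *controller* is a finite-dimensional LTI state feedback
$$\xi(t+1)=A_c\xi(t)+B_cx(t),\qquad u(t)=Kx(t)+K_c\xi(t).$$

**Definition 1.** A controller *tolerates* $\Phi$ if its closed loops with all systems in $\mathcal M(\Phi)$ have a common quadratic Lyapunov function. The bound $\Phi$ is *tolerable* if $\mathcal M(\Phi)\neq\emptyset$ and some controller tolerates it.

**Definition 2 (Price).** The *price* of a controller is the infimum of all $\kappa\ge1$ such that it tolerates $\Phi/\kappa^2$ for every tolerable $\Phi$.

Thus, a controller of price below $\kappa$ stabilizes the true plant whenever a robust design would be feasible for the bound $\kappa^2WW^\top$ formed from the realized noise.

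## III. Robustness of Regularized DeePO

We first describe the tolerable bounds by an LMI. We then test this LMI with the stationarity condition (2) to bound the price.

### A. Tolerable bounds via a convex parameterization

To cover dynamic controllers, we define a *policy* by
$$\xi(t+1)=A_c\xi(t)+B_cx(t),\qquad g(t)=Gx(t)+G_c\xi(t),\qquad X_-[G\ \ G_c]=[I_n\ \ 0].$$
Its controller is $u=U_-g$. Each controller arises from a unique *orthogonal* policy, that is, one with $\Pi[G\ \ G_c]=0$. A policy is *feasible* if the loop closed by
$$x(t)=X_+g(t-1)+w(t) \tag{3}$$
is internally stable. Its *response* $\mathcal T$ is then the transfer matrix from $w$ to $g$. For $G\in\mathcal S_G$, the response is $\mathcal T_G=G(I-zF)^{-1}$.

We use the small-gain characterization of quadratic stability [13] and the bounded real lemma [17]. For real matrices $\mathcal F,\mathcal H,\mathcal C$, they state that the following are equivalent.

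1. The matrices $\mathcal F+\mathcal H\Delta\mathcal C$, with $\Delta$ real and $\|\Delta\|\le1$, have a common quadratic Lyapunov function.
2. $\rho(\mathcal F)<1$ and $\|\mathcal C(I-z\mathcal F)^{-1}\mathcal H\|_\infty<1$.
3. For some $\mathcal Y\succ0$,
$$\begin{bmatrix}\mathcal F\\ \mathcal C\end{bmatrix}\mathcal Y\begin{bmatrix}\mathcal F\\ \mathcal C\end{bmatrix}^\top\prec\begin{bmatrix}\mathcal Y-\mathcal H\mathcal H^\top&0\\0&I\end{bmatrix}. \tag{4}$$

Throughout, we write $\Psi=\Phi-EE^\top$.

**Lemma 1.** (a) If a feasible policy satisfies $\|\mathcal T\Phi^{1/2}\|_\infty<1$, then its controller tolerates $\Phi$.

(b) The set $\mathcal M(\Phi)$ is nonempty if and only if $\Psi\succeq0$. In that case, a controller tolerates $\Phi$ if and only if its orthogonal policy is feasible and satisfies $\|\mathcal T\Psi^{1/2}\|_\infty<1$.

*Proof.* A consistent system with noise matrix $W$ satisfies $Ax+Bu=(X_+-W)g$. Since $W=\Phi^{1/2}\Delta$ with $\|\Delta\|\le1$, the equivalence above gives (a).

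As $(A,B)$ varies, $W$ ranges over the matrices $E+V$ with $V\Pi=0$, and $WW^\top=EE^\top+VV^\top$. This gives the first claim of (b). The admissible $V$ are exactly $\Psi^{1/2}\Delta(I-\Pi)$ with $\|\Delta\|\le1$. An orthogonal policy has $\Pi g=0$, so its closed loops are exactly $x(t+1)=(X_+-\Psi^{1/2}\Delta)g(t)$. The same equivalence finishes the proof. ∎

The next lemma restates two known facts in our variables: tolerability is an LMI condition [3], [4], and static gains suffice for a fixed bound [14].

**Lemma 2.** Let $\Psi\succeq0$. Then $\Phi$ is tolerable if and only if there is $S\succeq0$ with $\Pi S=0$ and
$$\begin{bmatrix}X_+\\ I_T\end{bmatrix}S\begin{bmatrix}X_+\\ I_T\end{bmatrix}^\top\prec\begin{bmatrix}Y-\Psi&0\\0&I_T\end{bmatrix},\qquad Y:=X_-SX_-^\top. \tag{5}$$
In that case, some static gain tolerates $\Phi$.

*Proof.* Suppose that a controller tolerates $\Phi$. Then (4) holds for its orthogonal policy, with $\mathcal C=[G\ \ G_c]$ and $\mathcal H=[\Psi^{1/2}\ \ 0]^\top$. The first block row of $\mathcal F$ is $X_+\mathcal C$. Setting $S=\mathcal C\mathcal Y\mathcal C^\top$ and deleting the rows and columns of $\xi$ yields (5).

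Conversely, (5) implies $Y\succ0$. The matrix $G=SX_-^\top Y^{-1}$ satisfies $X_-G=I_n$, $\Pi G=0$ and $GYG^\top\preceq S$. Hence, (4) holds for this static policy with $\mathcal Y=Y$. ∎

### B. The price of the regularizer

**Theorem 1 (Linear price).** For every dataset and every $\gamma\in(0,\infty]$, the gain of a DeePO solution has price at most $2n\sqrt{\|M\|}$.

*Proof.* Let $\mu=\|M\|\ge1$ and $\kappa>2n\sqrt\mu$, and let $\Phi$ be tolerable. We may assume that $\mathcal M(\Phi/\kappa^2)$ is nonempty, so that $EE^\top\preceq\Phi/\kappa^2\preceq\Phi/2$. With $S,Y$ from (5), we then have $Y\succ\Psi\succeq\Phi/2$. By Lemma 1(a), it suffices to prove $\|\mathcal T_G\Phi^{1/2}\|_\infty\le2n\sqrt\mu$.

For $p,p'\in\mathbb R^n$, put $y=X_-^\top p-X_+^\top p'$ and $q=(I-\Pi)y=y+E^\top p'$. Then $\|q\|^2=\|y\|^2-\|E^\top p'\|^2$. Evaluating (5) at the vector $(p',q)$ and using $SE^\top=0$ gives
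$$p^\top Yp\le p'^\top(Y-\Phi)p'+\|y\|^2.$$
Now choose $p=Px$ and $p'=PFx$. By (2), $y=MGx$, and by (1), $\|y\|^2\le\mu\,x^\top(P-F^\top PF)x$. Therefore, $\Omega=\mu P-PYP$ satisfies
$$\Omega-F^\top\Omega F\succeq F^\top P\Phi PF.$$
Since $\rho(F)<1$, summation yields
$$\sum_{k\ge1}(F^k)^\top P\Phi PF^k\preceq\Omega\preceq\mu P-\tfrac12P\Phi P.$$
Let $\bar F=P^{1/2}FP^{-1/2}$, $C=\Phi^{1/2}P^{1/2}$ and $a_k=\|C\bar F^k\|_F$. Taking the trace against $P^{-1}$, we obtain
$$\tfrac12a_0^2+\sum_{k\ge1}a_k^2\le\mu n. \tag{6}$$

By (1), $\bar F$ is a contraction. Let $V=(I-\bar F\bar F^\top)^{1/2}$ and $\ell_k=\|\bar F^kV\|_F$, so that $\sum_{k\ge0}\ell_k^2=n$ by telescoping. For $|z|=1$ and $\Gamma=(I-z\bar F)^{-1}$, we have
$$\Gamma^*(I-\bar F^\top\bar F)\Gamma=\Gamma+\Gamma^*-I=\Gamma V^2\Gamma^*.$$
Together with (1), this shows $\Phi^{1/2}\mathcal T_G^*M\mathcal T_G\Phi^{1/2}=(C\Gamma V)(C\Gamma V)^*$. We use $M\succeq I$ and split the series of $\Gamma$ into even and odd powers:
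$$\|\mathcal T_G\Phi^{1/2}\|_\infty\le\sum_{j\ge0}\|C\bar F^jV\|\le\sum_{k\ge0}(a_k+a_{k+1})\ell_k\le\Big(2a_0^2+4\sum_{k\ge1}a_k^2\Big)^{1/2}\sqrt n.$$
By (6), the right-hand side is at most $2n\sqrt\mu$. ∎

The last step adapts the Hankel singular value bounds of Glover [15] and Boyd and Doyle [16]. We apply them to the opposite spectral factor $C\Gamma V$ of the response, because (2) and (5) control the Gramians of that factor.

Unlike the conditions in [5], [6], Theorem 1 compares the regularized gain with the best tolerance that the data permit. It also gives a tuning rule that needs no noise information. If $\gamma$ is at least the cost $\mathrm{Tr}\{X_-^\top QX_-+U_-^\top RU_-\}$ of the experiment, the price is at most $2\sqrt2\,n$.

No such bound holds for the certainty-equivalence regularizer of [1]. Take $A=1/2$, $B=1$, $W=0$ and $D_-=\mathrm{diag}(1,\tau)$. That regularizer returns the LQR gain $K^*\ne0$, whose response has norm at least $|K^*|$. The response of the zero gain has norm $2/\tau$. By Lemma 1(b), the price of $K^*$ is at least $\tau|K^*|/2$, which is unbounded.

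## IV. DeePO with a Colored Regularizer

The regularizer equals $\|\mathcal T_G\|_2^2$, the power of $g$ when (3) is driven by white noise. This section shows that a suitably colored noise reduces the price exponentially.

### A. Parameterization of the responses

Fix $G\in\mathcal S_G$, let the columns of $N$ be a basis of the nullspace of $X_-$, and define
$$\Theta=N+z\,\mathcal T_GX_+N.$$
The next two lemmas are data-based forms of the Youla parameterization and of its inner factor [17].

**Lemma 3.** For a real stable $\mathcal T$, the following are equivalent:

- (i) $\mathcal T$ is the response of a feasible policy;
- (ii) $(X_--zX_+)\mathcal T=I_n$;
- (iii) $\mathcal T=\mathcal T_G+\Theta\mathcal Q$ for a real stable $\mathcal Q$.

*Proof.* Equation (3) and $x=X_-g$ show that (i) implies (ii). Given (ii), put $\mathcal X=X_-\mathcal T$ and define $\mathcal Q$ by $\mathcal T=G\mathcal X+N\mathcal Q$. Then $(I-zF)\mathcal X=I+zX_+N\mathcal Q$, which gives (iii). Given (iii), take a stable realization of $\mathcal Q$ and the policy
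$$g(t)=Gx(t)+N(\mathcal Q\hat w)(t),\qquad \hat w(t)=x(t)-X_+g(t-1). \tag{7}$$
In the loop (3), we have $\hat w=w$ after one step. The loop is thus a cascade of stable systems, and its response is $\mathcal T_G+\Theta\mathcal Q$. ∎

For the rest of this section, $G$ is a DeePO solution for $\gamma=\infty$, and $N$ is normalized by $N^\top(I+X_+^\top PX_+)N=I$.

**Lemma 4.** Let $\mathcal R=N^\top X_+^\top(zI-F^\top)^{-1}P$. For $\mathcal T=\mathcal T_G+\Theta\mathcal Q$, $d\in\mathbb C^n$ and $|z|=1$,
$$\|\mathcal Td\|^2=\|(I-\Theta\Theta^*)\mathcal T_Gd\|^2+\|(\mathcal R+\mathcal Q)d\|^2. \tag{8}$$

*Proof.* By (2) and the normalization, any $g=Gx+Nv$ and $g'=Gx'+Nv'$ satisfy
$$g^*g'+(X_+g)^*P(X_+g')=x^*Px'+v^*v'.$$
Take $g=\Theta v$, for which $x=z(I-zF)^{-1}X_+Nv=zX_+g$. The choice $g'=\Theta v'$ gives $\Theta^*\Theta=I$. The choice $g'=\mathcal T_Gd$ has $v'=0$ and $zX_+g'=x'-d$. It gives $g^*g'=x^*Pd$, that is, $\Theta^*\mathcal T_G=\mathcal R$. Now split $\mathcal Td$ along the range of $\Theta$ and its orthogonal complement. ∎

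### B. The colored regularizer and its price

Let $h$ be a real polynomial without zeros in $|z|\le1$. We call $\|h\mathcal T\|_2^2$ the *colored regularizer*. Define
$$\mathcal Q_h=-h(z)^{-1}N^\top X_+^\top\big(h(z)I-h(F^\top)\big)(zI-F^\top)^{-1}P.$$
This is a polynomial matrix divided by $h$, so it is stable. Moreover,
$$h(\mathcal R+\mathcal Q_h)=N^\top X_+^\top h(F^\top)(zI-F^\top)^{-1}P. \tag{9}$$
The right-hand side has only negative Fourier coefficients, so it is orthogonal to all stable functions. By (8), the response $\mathcal T_h=\mathcal T_G+\Theta\mathcal Q_h$ minimizes $\|h\mathcal Td\|_2$ for every $d$, and hence minimizes the colored regularizer. It is implemented by (7), which adds a filter to the DeePO gain. For $h=1$, we recover $\mathcal T_h=\mathcal T_G$.

We now choose the color. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, fix $\epsilon\in(0,1/2]$, and set
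$$v(z)=\sum_{i=1}^n|z-\lambda_i|^{-(1-\epsilon)}.$$
On the circle, $v^2$ is positive, continuous and invariant under conjugation. Approximate it by a positive cosine polynomial and take a Fejér–Riesz factor. This gives an admissible $h$ with
$$v/(1+\epsilon)\le|h|\le v\quad\text{on }|z|=1. \tag{10}$$

For functions with $n$ poles in the disc, the map $f\mapsto f_-$ can increase the supremum norm by a factor of order $n$ [18]. Our key lemma shows that, relative to $v$, the factor is logarithmic wherever the poles lie. Controlling an analytic projection by a change of weight is an idea familiar from Bourgain's work [19].

**Lemma 5 (Weighted projection).** Let $b=\prod_ib_{\lambda_i}$, and let $f$ be a rational vector function such that $bf$ is stable. If $\|f\|\le v$ on the circle, then $\|f_-\|\le c\,v$ on the circle, where
$$c=(1+\epsilon)\Big(\frac{\ln n}{\pi(1-\epsilon)}+\frac6\epsilon\Big).$$

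We defer the proof to the Appendix.

**Theorem 2 (Logarithmic price).** For every dataset and every $h$ as in (10), the controller of the policy (7) with $\mathcal Q=\mathcal Q_h$ has price at most $\sqrt{2+(1+\epsilon)^2c^2}$. For $\epsilon=1/(2+\sqrt{\ln n})$, this bound is
$$\frac1\pi\ln n+O(\sqrt{\ln n}).$$

*Proof.* Let $\Phi$ be tolerable. By Lemmas 1 and 3, some $\mathcal T=\mathcal T_G+\Theta\mathcal Q$ satisfies $\|\mathcal T\Psi^{1/2}\|_\infty<1$. Let $d=\Psi^{1/2}e$ for a unit vector $e\in\mathbb C^n$. Both terms on the right of (8) are then at most one.

Consider $f=h(\mathcal R+\mathcal Q)d$. It satisfies $\|f\|\le v$ on the circle, and $bf$ is stable because $\det(zI-F^\top)=\prod_i(z-\lambda_i)$. Since $h(\mathcal Q-\mathcal Q_h)d$ is stable, (9) shows that $f_-=h(\mathcal R+\mathcal Q_h)d$. Lemma 5 and (10) give $\|(\mathcal R+\mathcal Q_h)d\|_\infty\le(1+\epsilon)c$. The first term in (8) does not depend on $\mathcal Q$, so
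$$\|\mathcal T_h\Psi^{1/2}\|_\infty^2\le1+(1+\epsilon)^2c^2.$$

Let $\kappa^2>2+(1+\epsilon)^2c^2$. If $\mathcal M(\Phi/\kappa^2)$ is nonempty, then $EE^\top\preceq\Phi/\kappa^2$, and hence $\Phi/\kappa^2\preceq\Psi/(\kappa^2-1)$. It follows that $\|\mathcal T_h\Phi^{1/2}\|_\infty<\kappa$, and Lemma 1(a) applies. ∎

The design requires one DeePO solution and one scalar spectral factorization. The degree of $h$, and thus the order of the controller, depends on the data. We have not optimized the lower-order terms. With $\epsilon=1/3$, the bound is below $2n$ for $n\ge18$.

## V. Worst-case Examples

In this section, we turn interpolation problems into datasets. Three choices of the problem then give the three lower bounds.

### A. Data from an interpolation problem

Let $(Z,H)$ be a real controllable pair with $Z$ invertible and $\rho(Z)<1$. For a stable vector function $u=\sum_ku_kz^k$, define
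$$\langle u\rangle=\sum_{k\ge0}Z^kHu_k.$$
For $\tau>0$, consider the dataset
$$D_-=\mathrm{diag}(I_m,\tau I_n),\qquad X_+=[-Z^{-1}H\ \ Z^{-1}]\,D_-. \tag{11}$$
Here $\Pi=0$, every policy is orthogonal, and $g=(u,x/\tau)$. Controllability ensures $\mathcal S_G\ne\emptyset$. The equation $(X_--zX_+)g=d$ becomes
$$(Z-zI)x+zHu=Zd. \tag{12}$$
We write $\mathcal U=U_-\mathcal T$ for the input part of a response.

**Lemma 6.** For a stable $u$, the solution $x$ of (12) is stable if and only if $\langle u\rangle=d$. In particular, $\langle\mathcal Ud\rangle=d$. Moreover, let $\delta>0$. For all sufficiently large $\tau$, every controller of finite price $\kappa$ has a feasible policy, and
$$\|\mathcal U\langle u\rangle\|_\infty\le(1+\delta)\kappa\,\|u\|_\infty\quad\text{for all real stable }u. \tag{13}$$

*Proof.* In Taylor coefficients, (12) reads $x_0=d$ and $Zx_{k+1}=x_k-Hu_k$. Thus $d=\sum_{j<k}Z^jHu_j+Z^kx_k$, and stability of $x$ forces $d=\langle u\rangle$. Conversely, if $d=\langle u\rangle$, then $x_k=\sum_jZ^jHu_{k+j}$, which decays exponentially.

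For $d\in\mathbb R^n$ and $\tau\in(0,\infty]$, let $|d|_\tau$ be the infimum of $\|(u,x/\tau)\|_\infty$ over the real stable solutions of (12). These are norms on $\mathbb R^n$: they are finite by controllability, and definite because $\|\langle u\rangle\|\le\|u\|_\infty\sum_k\|Z^kH\|$. They decrease pointwise to $|\cdot|_\infty$ as $\tau\to\infty$. Dini's theorem on the unit sphere gives $|\cdot|_\tau\le(1+\delta)|\cdot|_\infty$ for large $\tau$.

Suppose that $0<|d|_\tau<1$, and take a solution $g$ with $\|g\|_\infty<1$. By Lemma 3, for any $G\in\mathcal S_G$,
$$\mathcal T_G+(g-\mathcal T_Gd)d^\top/\|d\|^2$$
is a response that maps $d$ to $g$. Hence, $dd^\top$ is tolerable. By Lemma 1(b), a controller of price $\kappa$ has a feasible policy with $\|\mathcal Td\|_\infty\le\kappa$. By scaling, $\|\mathcal Td\|_\infty\le\kappa|d|_\tau$ for all real $d$, which implies (13). ∎

Two of our examples use widely separated time scales, as in the extremal examples for the bound of [15]. For small $\eta>0$, put
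$$\lambda_i=1-\eta^{2i}\quad(1\le i\le n),\qquad \nu_j=1-\eta^{2j+1}\quad(0\le j\le n).$$
Note that $b_{1-s}(1-t)=(s-t)/(s+t-st)$. Hence, any two of these points $a<a'$ satisfy
$$b_a(a')\to1,\qquad b_{a'}(a)\to-1\qquad\text{as }\eta\to0. \tag{14}$$

### B. Tightness for the DeePO regularizer

**Theorem 3 (Sharpness of $2n$).** For every $n$ and every $\kappa_0<2n$, there is a single-input dataset whose DeePO solution for $\gamma=\infty$ has price greater than $\kappa_0$.

*Proof.* Take $Z=\mathrm{diag}(\lambda_i)$ and $H=(1,\dots,1)^\top$, so that $\langle u\rangle=(u(\lambda_i))_i$. Let
$$b=\prod_{i=1}^nb_{\lambda_i},\qquad u=\prod_{j=1}^{n-1}b_{\nu_j},\qquad d=\langle u\rangle,\qquad u^\circ=b\,(u/b)_-.$$
Then $\|u\|_\infty=1$. Computing residues and using (14), we find
$$u^\circ(1)=\sum_{i=1}^n(1+\lambda_i)\frac{u(\lambda_i)}{\prod_{j\ne i}b_{\lambda_j}(\lambda_i)}\to2n\qquad\text{as }\eta\to0,$$
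because the numerator and the denominator both tend to $(-1)^{n-i}$. Fix $\eta$ with $u^\circ(1)>\kappa_0$.

The function $u^\circ$ is real and stable, satisfies $\langle u^\circ\rangle=d$, and is orthogonal to every stable function that vanishes at all $\lambda_i$. Let $x^\circ$ be its state in (12). As in the proof of Lemma 6, some response maps $d$ to $(u^\circ,x^\circ/\tau)$. By Section IV-B with $h=1$, the DeePO solution minimizes $\|\mathcal Td\|_2$. Its input response therefore satisfies
$$\|\mathcal Ud-u^\circ\|_2^2=\|\mathcal Ud\|_2^2-\|u^\circ\|_2^2\le\|x^\circ\|_2^2/\tau^2.$$
Hence, $\liminf_{\tau\to\infty}\|\mathcal Ud\|_\infty\ge\|u^\circ\|_\infty>\kappa_0$. Applying (13) with a small $\delta$ completes the proof. ∎

The factor $2n$ is sharp even for spherical noise bounds. Indeed, (5) is strict, so the offending $\Phi$ can be taken positive definite. A change of state coordinates then makes it the identity and preserves (1) and (2).

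### C. Optimality of the colored regularizer

The constant $1/\pi$ goes back to Landau's bound for partial sums of bounded analytic functions [20]. To treat all controllers, we use the averaging argument from the theory of minimal projections [21]. We localize the test functions so that the restriction to real noise bounds loses no constant factor.

**Theorem 4 (Lower bound for all controllers).** For every $n\ge3$, there is a single-input dataset on which every controller has price at least $\frac1\pi(\ln n-\ln\ln n)-O(1)$.

*Proof.* Let $\eta=n^{-2}$. Let $Z$ be multiplication by $z$ on the real polynomials modulo $z^n-\eta$, and let $H$ represent the constant $1$. Then $\langle u\rangle_j=\sum_{l\ge0}\eta^lu_{j+ln}$ for $0\le j<n$. Apply Lemma 6 with $\delta=1/n$. For a controller of finite price $\kappa$, put $\bar\kappa=(1+\delta)\kappa$ and define the complex-linear map $\mathcal Pu=\mathcal U\langle u\rangle$.

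Let $t_j$ be the coefficient of $z^j$ in $\mathcal Pz^j$. By (13), all coefficients of $\mathcal Pz^j$ have modulus at most $\bar\kappa$. For $j<n$, the identity $\langle\mathcal Pz^j\rangle=\langle z^j\rangle$ gives $|t_j-1|\le2\eta\bar\kappa$. For $j\ge n$, the identity $\mathcal Pz^j=\eta\mathcal Pz^{j-n}$ gives $|t_j|\le\eta\bar\kappa$.

Let $\beta=1/\ln n$, and define
$$u_\theta(z)=\sum_{k=1}^nc_k\big(e^{\mathrm ik\theta}z^{n-k}-e^{-\mathrm ik\theta}z^{n+k}\big),\qquad c_k=\Big(1-\frac k{n+1}\Big)\frac{1-\cos k\beta}{\pi k}.$$
Then $e^{-\mathrm in\omega}u_\theta(e^{\mathrm i\omega})$ is the $n$th Fejér mean of $\phi(\omega-\theta)$. Here $\phi$ is $2\pi$-periodic, equals $-\mathrm i\,\mathrm{sign}(\omega)$ for $|\omega|<\beta$, and vanishes on the rest of $[-\pi,\pi]$.

The polynomials $u_\theta+u_{-\theta}$ and $\mathrm i(u_\theta-u_{-\theta})$ are real. Since Fejér means do not increase the supremum norm, both have norm at most $2$. They have norm at most $1$ if $\theta$ is at distance at least $\beta$ from $\pi\mathbb Z$, because the two translates of $\phi$ are then disjointly supported. By (13), the mean of $\|\mathcal Pu_\theta\|_\infty$ over $\theta$ is at most $\bar\kappa(1+2\beta/\pi)$. On the other hand,
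$$\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm in\theta}(\mathcal Pu_\theta)(e^{\mathrm i\theta})\,d\theta=\sum_{k=1}^nc_k(t_{n-k}-t_{n+k}).$$
Since $0\le c_k\le1$, it follows that
$$\bar\kappa\Big(1+\frac{2\beta}\pi+\frac3n\Big)\ge\sum_{k=1}^nc_k\ge\frac1\pi\sum_{1/\beta<k\le n}\frac{1-\cos k\beta}k-\frac2\pi.$$
By Abel summation, the cosine part of the last sum has modulus at most $\beta/\sin(\beta/2)\le\pi$. The right-hand side is thus at least $\frac1\pi\ln(n\beta)-O(1)$, and the claim follows. ∎

### D. The price of static gains

By Lemma 2, dynamics are of no use when the noise bound is known. This changes when it is unknown.

**Theorem 5 (Static gains).** For every dataset, the infimum of the price over static gains is at most $\sqrt n$. For every $n$, there is a dataset with $m=n$ on which every static gain has price at least $n^{1/4}/2$.

*Proof.* The upper bound uses John's maximal-volume argument [22]. Let $\mathcal E$ be the set of $\Psi\succeq0$ for which (5) is feasible. If it is empty, every price equals one. Otherwise, $\mathcal E$ is convex and contains a positive definite matrix. It is also bounded, since (5) implies $\Psi\prec X_-X_-^\top$.

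Let $\Psi_0$ maximize the determinant over the closure of $\mathcal E$. First-order optimality gives $\mathrm{Tr}\{\Psi_0^{-1}\Psi\}\le n$, and hence $\Psi\preceq n\Psi_0$, for all $\Psi\in\mathcal E$. For $\theta\in(0,1)$, some element of $\mathcal E$ dominates $\theta\Psi_0$. By Lemma 2, a static gain tolerates $EE^\top+\theta\Psi_0$, and this matrix dominates $\theta\Phi/n$ for every tolerable $\Phi$. Letting $\theta\to1$ proves the upper bound.

For the lower bound, take $Z=\mathrm{diag}(\lambda_i)$ and $H=I_n$. The $i$th entry of $\langle u\rangle$ is then the $i$th entry of $u(\lambda_i)$. Let $f_i=(b_{\nu_{i-1}}-b_{\nu_i})/2$, so that $f_i(\lambda_i)\to1$ by (14). For $z$ on the upper half circle, $\arg b_a(z)\in[0,\pi]$ is nondecreasing in $a\in(0,1)$. Hence, $|f_i(z)|=\sin\vartheta_i$ with $\vartheta_i\ge0$ and $\sum_i\vartheta_i\le\pi/2$. Since $\sin^2$ is superadditive on $[0,\pi/2]$, we obtain $\sum_i|f_i|^2\le1$ there, and by symmetry on the whole circle.

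Every sign vector $d$ equals $\langle u\rangle$ for the function $u$ with entries $d_if_i/f_i(\lambda_i)$. Choose $\eta$ and $\delta$ small and $\tau$ large, with $\lambda_1\ge0.95$. By (13), every controller of price $\kappa$ satisfies $\|\mathcal Ud\|_\infty\le\bar\kappa:=1.1\kappa$ for all sign vectors. Averaging over the signs gives
$$\|\mathcal U(z)\|_F\le\bar\kappa\quad\text{for }|z|=1. \tag{15}$$

Now let the controller be a static gain $K$ with state response $\mathcal X$, so that $\mathcal U=K\mathcal X$. By (12), $(Z-zI+zK)\mathcal X=Z$. Therefore, $\mathcal U(z)=\mathcal U(1)\mathcal V(z)$ for the stable matrix
$$\mathcal V=\mathcal X(1)^{-1}\mathcal X=Z^{-1}\big[(Z-I)(Z-zI)^{-1}(Z-z\,\mathcal U)+\mathcal U\big].$$
On the circle, $\|(Z-I)(Z-zI)^{-1}\|\le1$, so $\|\mathcal V\|_\infty\le(1+2\bar\kappa)/\lambda_1\le3\bar\kappa/\lambda_1$.

By Lemma 6, the $(i,i)$ entry of $\mathcal U(\lambda_i)=\mathcal U(1)\mathcal V(\lambda_i)$ equals one. The maximum principle then shows that every row of $\mathcal U(1)$ has norm at least $\lambda_1/(3\bar\kappa)$. With (15), we obtain $3\bar\kappa^2\ge0.95\sqrt n$, and hence $\kappa^2\ge\sqrt n/4$. ∎

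## VI. Conclusion

We have measured the robustness regularizer of DeePO against all designs that know the noise bound. Its minimizer loses a factor of exactly $2n$ in noise amplitude in the worst case. A coloring computed from its own closed-loop poles lowers this factor to $(1/\pi+o(1))\ln n$. No LTI controller improves on this rate, and static gains incur a polynomial factor.

We have not determined the exponent for static gains, which lies between $1/4$ and $1/2$. It is also open whether the logarithmic price can be attained with a controller order bounded by a polynomial in $n$. Finally, our results concern quadratic stability, and the price under parameter-dependent Lyapunov functions or adaptive controllers remains to be studied.

## Appendix: Proof of Lemma 5

Fix $\zeta$ on the unit circle, and let $\sigma$ be normalized arc length. Put
$$\alpha=1-\epsilon,\qquad r_i=|\zeta-\lambda_i|\in(0,2),\qquad \Lambda=\epsilon^{-1}\sum_ir_i^{-1}.$$

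We start from an integral formula for $f_-(\zeta)$. With $y(z)=b(z)/b(\zeta)$, define
$$k(z)=\frac{(1+\epsilon)(1-y(z))}{1+\epsilon-(1-\epsilon)y(z)}.$$
This function is stable and vanishes at $\zeta$. Also, $k-1$ is a stable multiple of $b$, so $fk-f_-$ is stable. By the residue theorem,
$$f_-(\zeta)=\frac1{2\pi\mathrm i}\oint\frac{f(z)k(z)}{\zeta-z}\,dz$$
over a circle of radius slightly below one. The singularity at $\zeta$ is removable, so we may use the unit circle instead.

On the unit circle, $|k|\le(1+\epsilon)\min\{1,|1-y|/(2\epsilon)\}$. Moreover,
$$|1-y(z)|\le\sum_i|b_{\lambda_i}(z)-b_{\lambda_i}(\zeta)|=\sum_i\frac{(1-|\lambda_i|^2)|z-\zeta|}{|z-\lambda_i|\,r_i}\le2\epsilon\Lambda|z-\zeta|.$$
Consequently,
$$\|f_-(\zeta)\|\le(1+\epsilon)\sum_iI_i,\qquad I_i=\int\min\{|z-\zeta|^{-1},\Lambda\}\,|z-\lambda_i|^{-\alpha}\,d\sigma(z). \tag{16}$$

Next, we bound $I_i$. A disc of radius $t$ meets the circle in a set of $\sigma$-measure at most $t$. Hence, for every point $a$ and every nonincreasing $\psi\ge0$,
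$$\int\psi(|z-a|)\,d\sigma(z)\le\int_0^\infty\psi(t)\,dt. \tag{17}$$
Write $r=r_i$, $t=|z-\zeta|$ and $s=|z-\lambda_i|$, and cover the circle by three regions.

*The region $t\le r/2$.* Here $s\ge r-t$, so $s^{-\alpha}\le r^{-\alpha}(1+2t/r)$. On each side of $\zeta$, the arc length element is $dt/\sqrt{1-t^2/4}\le(1+t/r)\,dt$. Since $\Lambda r/2\ge1$, the contribution is at most
$$\frac{r^{-\alpha}}\pi\int_0^{r/2}\min\{t^{-1},\Lambda\}\Big(1+\frac{4t}r\Big)dt\le\frac{r^{-\alpha}}\pi\Big(\ln\frac{\Lambda r}2+3\Big).$$

*The region $s\le r/2$.* Here $t\ge r/2$. By (17), the contribution is at most
$$\frac2r\int_0^{r/2}s^{-\alpha}\,ds\le\frac{2r^{-\alpha}}\epsilon.$$

*The region $s,t>r/2$.* Young's inequality gives $s^{-\alpha}t^{-1}\le(\alpha s^{-1-\alpha}+t^{-1-\alpha})/(1+\alpha)$. Apply (17) with $\psi(t)=\max\{t,r/2\}^{-1-\alpha}$. The contribution is at most $(r/2)^{-\alpha}(1+1/\alpha)\le6r^{-\alpha}$.

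Adding the three bounds yields
$$I_i\le r_i^{-\alpha}\Big(\frac1\pi\ln\frac{\Lambda r_i}2+\frac2\epsilon+7\Big). \tag{18}$$

Finally, we sum over $i$. The numbers $q_i=r_i^{-\alpha}/v(\zeta)$ form a probability vector. Since $\sum_jr_j^{-1}\le v(\zeta)^{1/\alpha}$, we have $\Lambda r_i\le\epsilon^{-1}q_i^{-1/\alpha}$. The entropy of $q$ is at most $\ln n$, so (18) gives
$$\frac{\sum_iI_i}{v(\zeta)}\le\frac1{\pi\alpha}\sum_iq_i\ln\frac1{q_i}+\frac1\pi\ln\frac1{2\epsilon}+\frac2\epsilon+7\le\frac{\ln n}{\pi(1-\epsilon)}+\frac6\epsilon,$$
where the last step uses $\epsilon\le1/2$. Substituting this into (16) proves the lemma. ∎
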